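# Efficient Integration of Partially-Typed NER Datasets: A Dichotomy and a Quasi-Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Named entity recognizers are often trained on several corpora, each annotated with only some of the entity types. Small error on every corpus is known to imply small error on the full type set. We ask when such error can be reached efficiently for linear-chain conditional random fields (CRFs). For labels sampled from a first-order CRF, we prove a dichotomy. If every two types are annotated together in some dataset, a convex method matches the usual guarantee of fully-typed training up to a constant factor. If even one pair is missing, then under the Learning with Errors (LWE) assumption every polynomial-time learner can be made to mislabel about half of the tokens, although the optimal error tends to zero. For clean labels with a margin, we give a distribution-free algorithm that takes quasi-polynomial time for every fixed type set. It succeeds even when a dataset, used alone, is cryptographically hard to learn from. The dependence on the number of types cannot be made polynomial, even for two datasets and two-token sentences.

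## 1 Introduction

Corpora for named entity recognition (NER) rarely share a type set. One may mark proteins and another chemicals, while an application needs both. The usual remedy is to train a CRF by marginal likelihood, summing over the label sequences compatible with each annotation (Greenberg et al., 2018; Jie et al., 2019).

Zhi et al. (2020) asked whether such *partially-typed* datasets are as good as fully-typed ones, and how they should be integrated. They proved that if the type sets jointly determine the full annotation, the full sentence error is at most the sum of the partial errors. This identifies what to minimize, but does not say whether it can be minimized. Fully-typed CRF training is convex, and marginal likelihood training is not. To our knowledge, no sub-exponential algorithm was known for the general problem, and no hardness result was known under their condition.

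We show that the answer depends on which types are annotated *together*. Our contributions are the following.

- **A dichotomy over all collections of type sets (Theorem 1).** Under LWE, order-$r$ CRFs can be learned to near-optimal token error in polynomial time if and only if every set of at most $r+1$ types is annotated in a common dataset.
- **An algorithm for clean labels (Theorem 2).** If the labels are separable with a margin, the condition of Zhi et al. suffices for quasi-polynomial time whenever the number of types is fixed. The sentence distribution is arbitrary.
- **Limits for clean labels (Theorem 3).** With many types, two complementary datasets can be LWE-hard to integrate. With only two types, learning from a dataset separately can be LWE-hard, while Theorem 2 learns from both jointly.

For first-order models, the results are as follows.

| Type sets | Sampled labels | Clean labels |
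|---|---|---|
| Every pair of types shares a dataset | polynomial | polynomial |
| Some pair does not; fixed number of types | LWE-hard | quasi-polynomial |
| Two disjoint halves; growing number of types | LWE-hard | LWE-hard |

## 2 Dataset Integration Analysis

We fix the setting and the model, treat sampled and clean labels in turn, and then draw consequences for existing methods.

### 2.1 Problem Setting

Let $\mathcal T_1,\dots,\mathcal T_N$ be type sets whose union has $K\ge2$ types. We use the IOBES schema, which has $m=4K+1$ tags. A string of tags is *legal* if, for every adjacent pair and every type $a$, the first tag is $\texttt{B-}a$ or $\texttt{I-}a$ exactly when the second is $\texttt{I-}a$ or $\texttt{E-}a$. A *label sequence* is a string $y=(y_1,\dots,y_T)$ that is legal after padding with $\texttt O$ on both sides.

For a set $A$ of types, $A(y)$ replaces every tag whose type is outside $A$ by $\texttt O$. We call $\mathcal T_i(y)$ the $i$-th *view* of $y$. The $N$ views of a string determine it, which is the condition of Zhi et al.

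There is one unknown distribution of labeled sentences $(X,y)$. Dataset $i$ supplies independent samples $(X,\mathcal T_i(y))$, and different datasets are independent. A learner may output any efficiently computable tagger. The *sentence error* is the probability that some tag is wrong. The *token error* is the expected fraction of wrong tags. Both are also averaged over training.

We call the type sets **$k$-covering** if every set of at most $k$ types lies in some $\mathcal T_i$.

### 2.2 Sequence Labeling

A sentence is a sequence $X=(x_1,\dots,x_T)$ of vectors in $\mathbb R^d$ of norm at most 1. Fix a constant order $r\ge1$; the model of Zhi et al. has $r=1$. The *window* at $t$ consists of positions $t-r,\dots,t$. Put

$$
\Phi(X,y)=\sum_{t=1}^T e_{(y_{t-r},\dots,y_t)}\otimes x_t,
\qquad
p_W(y\mid X)\propto\exp\langle W,\Phi(X,y)\rangle ,
$$

where $e$ denotes a standard basis vector and $y$ ranges over label sequences. We assume $\|W\|\le B$ and $B,T\ge2$, with $B$ known. We consider two kinds of labels.

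- *Sampled labels:* $y$ is drawn from $p_W(\cdot\mid X)$.
- *Clean labels:* almost surely, $\langle W,\Phi(X,y)-\Phi(X,y')\rangle\ge1$ for every label sequence $y'\ne y$.

With fully-typed data, both can be learned in polynomial time (Lafferty et al., 2001; Collins, 2002).

Our lower bounds rest on one assumption.

**Assumption (LWE).** Let $s$ be uniform in $\{0,1\}^n$. Consider samples $(\alpha,\langle\alpha,s\rangle+\eta \bmod 1)$, where $\alpha$ is uniform in $[0,1)^n$ and $\eta$ is a centered Gaussian of standard deviation $n^{-3}$. No polynomial-time algorithm distinguishes such samples from uniform ones with non-negligible advantage.

This is the torus form, with a binary secret, of the problem of Regev (2009). Reductions from the standard form to binary secrets and continuous samples appear in Brakerski et al. (2013), Micciancio (2018) and Gupte et al. (2022). As usual, we ignore exponentially small rounding errors. Our hard distributions are indexed by $s$. The lower bounds hold on average over $s$, for all large $n$.

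### 2.3 Integration with Sampled Labels

Let $\mathcal L(W)=\mathbb E[-\ln p_W(y\mid X)]$ be the fully-typed loss.

**Theorem 1.**

*(a) Suppose the type sets are $(r+1)$-covering. For any distribution of $(X,y)$, a polynomial-time algorithm using $S$ sentences from each dataset outputs $\widehat W$ with*

$$
\mathbb E\,\mathcal L(\widehat W)\le\min_{\|W\|\le B}\mathcal L(W)+\frac{(3^{r+1}+2)BT}{\sqrt S}.
$$

*(b) Fix any type sets that are not $(r+1)$-covering, and assume LWE. There are distributions with sampled labels and $d,T,B\le\mathrm{poly}(n)$ on which the optimal token error is at most $2/n$, but every polynomial-time learner has token error at least $1/2-1/n$.*

The corresponding bound for $S$ fully-typed sentences is $2BT/\sqrt S$. Part (a) therefore loses a factor independent of $K$ and $N$.

For sampled labels, excess loss equals expected Kullback–Leibler divergence. By Pinsker's inequality, excess loss $\varepsilon$ lets us decode to within $\sqrt{2\varepsilon}$ of the optimal token error or sentence error. Thus (a) and (b) form a dichotomy. Part (a) also handles clean labels in polynomial time: scaling $W$ by $\ln(m^T/\varepsilon)$ makes its loss at most $\varepsilon$, and the sentence error of Viterbi decoding is at most $\mathcal L/\ln2$.

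We need one lemma for each part.

**Lemma 1.** *For $(r+1)$-covering type sets, there are polynomial-time computable maps $\Phi_i$ such that*

$$
\Phi(X,y)=\sum_i\Phi_i(X,\mathcal T_i(y)),
\qquad
\sum_i\|\Phi_i(X,\mathcal T_i(y))\|\le3^{r+1}T .
$$

*Proof.* For each set $A$ of types, define

$$
\Delta_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\Phi(X,A'(y)).
$$

This depends only on $X$ and $A(y)$. Möbius inversion gives $\Phi(X,y)=\sum_A\Delta_A$.

Suppose some $a\in A$ does not occur in the window at $t$. Then position $t$ contributes zero to $\Delta_A$, because the terms with and without $a$ cancel. A window contains at most $r+1$ types. Hence $\Delta_A=0$ when $|A|>r+1$, and

$$
\sum_A\|\Delta_A\|\le T\sum_{j=0}^{r+1}\binom{r+1}{j}2^j=3^{r+1}T.
$$

Assign each $A$ of size at most $r+1$ to one dataset containing it. Let $\Phi_i$ be the sum of the $\Delta_A$ assigned to dataset $i$. ∎

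The next lemma supplies an integer that is close to a linear function of the input, but whose residues are unpredictable. Put $q_1=2n+2$ and $q_2=2n+3$. Let $\nu$ be the density of the sum of independent uniform variables on $[0,q_1]$ and $[0,q_2]$. It is exactly uniform modulo each of $1$, $2$, $q_1$ and $q_2$. Let $\chi_0$ be the centered Gaussian density of standard deviation $1/n$, and let $\chi$ be $\chi_0$ conditioned on $[-1/4,1/4]$.

For $\xi\in\mathbb R^{n+1}$, write $z=\xi_0+\sum_{j=1}^n s_j\xi_j$. Draw $\xi$ and an integer $J$ with joint density

$$
\chi(z-J)\prod_{j=0}^n\nu(\xi_j). \tag{1}
$$

This has total mass 1, since $z$ is uniform modulo 1 under the product density. Almost surely,

$$
|z-J|\le\tfrac14,\qquad 0\le J\le J_{\max}:=(n+1)(q_1+q_2)<q_1q_2 .
$$

**Lemma 2.** *Assume LWE. Let a polynomial-time algorithm request independent samples $(\xi,J\bmod q)$, choosing $q\in\{2,q_1,q_2\}$ for each request. For each such $q$, it predicts $J\bmod q$ from a fresh $\xi$ with probability at most $1/q+n^{-\omega(1)}$.*

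*Proof.* We turn an LWE sample $(\alpha,\beta)$ into a sample for modulus $q$.

1. Add Gaussian noise to $\beta$ to raise the noise deviation to $1/(qn)$.
2. Draw $c$ uniformly from $\{0,\dots,q-1\}$.
3. Draw each $\xi_j$ from $\nu$, conditioned on $\xi_j\equiv q\alpha_j$ for $j\ge1$ and on $\xi_0\equiv c-q\beta$, all modulo $q$.

Since $\nu$ is uniform modulo $q$, step 3 picks a point $u$ of the prescribed residue class with probability $q\nu(u)$.

If $(\alpha,\beta)$ is uniform, then $\xi$ has the product density and is independent of $c$.

If $(\alpha,\beta)$ is an LWE sample, then $\xi_1,\dots,\xi_n$ have the product density. Also $z\equiv c-q\eta\pmod q$, where $q\eta$ has density $\chi_0$. The joint density of $(\xi,c)$ is therefore

$$
\frac1q\prod_{j=1}^n\nu(\xi_j)\cdot q\nu(\xi_0)\sum_{k\in\mathbb Z}\chi_0(z-c-kq).
$$

This is the law of $(\xi,J\bmod q)$ under (1), with $\chi_0$ in place of $\chi$. The replacement costs at most $2e^{-n^2/32}$ in total variation.

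Run the predictor on converted samples, and accept if it guesses $c$ on one further converted sample. Uniform inputs are accepted with probability $1/q$. Any non-negligible advantage on LWE inputs thus contradicts the assumption. ∎

**Encoding as a CRF.** In all lower bounds we take

$$
x_t=\frac{e_t\otimes(1,\xi)\otimes(1,\xi)}{1+(n+1)(q_1+q_2)^2}.
$$

We may then give each tag window at each position any score that is a quadratic polynomial in $\xi$. If $T$, $K$ and the coefficients are polynomially bounded, so are $d$ and $B$. We can also *forbid* a tag at a position by giving it a polynomially large penalty. We choose the penalty so that sequences with forbidden tags have total probability at most $e^{-n}$, and score at least 1 below every other sequence.

For even $j\in[0,J_{\max}]$, we use the scores $w_j=4n-32n(z-j)^2$. They satisfy

$$
w_j\ge2n\ \text{ if } j=J,\qquad w_j\le-14n\ \text{ if } j\ne J. \tag{2}
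$$

*Proof of Theorem 1.* (a) The loss $\mathcal L$ is convex. At each step, draw one example $(X^i,v^i)$ from each dataset and form

$$
\widehat\nabla=\mathbb E_{y'\sim p_W(\cdot\mid X^1)}\Phi(X^1,y')-\sum_i\Phi_i(X^i,v^i).
$$

By Lemma 1, this is an unbiased gradient of $\mathcal L$. The first term has norm at most $T$ and is computed by the forward–backward algorithm. The summands of the second term are independent, so its second moment is at most

$$
\|\mathbb E\,\Phi\|^2+\sum_i\mathbb E\|\Phi_i\|^2\le T^2+(3^{r+1}T)^2 .
$$

Thus $\mathbb E\|\widehat\nabla\|^2\le G^2$ for $G=(3^{r+1}+2)T$. Averaged projected stochastic gradient descent on a ball of radius $B$ then has expected excess loss at most $BG/\sqrt S$ (Nemirovski et al., 2009).

(b) Choose types $a_1,\dots,a_k$, with $k\le r+1$, that do not all lie in any one type set.

*The model.* The sentence begins with one block of $k$ tokens for each even $j\in[0,J_{\max}]$. Let $g$ be the number of blocks. A tail follows, bringing the length to $T=nkg$. Let $y^\circ$ be the sequence in which the whole sentence is one entity of type $a_1$.

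At each position we permit $\texttt O$ and the tag of $y^\circ$. At the $h$-th token of a block we also permit $\texttt{S-}a_h$. All other tags are forbidden. By legality, a permitted sequence is either $y^\circ$ or a *short sequence*, which has an arbitrary subset of the permitted one-token entities and an all-$\texttt O$ tail.

Give $y^\circ$ the score $n+(k-1)g\ln2$, attached to its first tag. Let block $j$ score $w_j$ if it has an odd number of $\texttt S$ tags, and zero otherwise. A block fits inside a window, so this is a CRF of order $r$.

*The parity of $J$ decides the tail.* The short sequences have total weight $\prod_j2^{k-1}(1+e^{w_j})$. Therefore

$$
\frac{p_W(\text{short}\mid X)}{p_W(y^\circ\mid X)}=e^{-n}\prod_j(1+e^{w_j}).
$$

By (2), this is at least $e^n$ when $J$ is even and at most $2e^{-n}$ when $J$ is odd. So, except with probability $3e^{-n}$, the label is short for even $J$ and equals $y^\circ$ for odd $J$. Predicting all $\texttt O$ or $y^\circ$ accordingly has token error at most $2/n$.

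*The views can be simulated from this parity.* Given $X$ and that the label is short, the blocks are independent. The probability of a block's $k$ entity indicators depends only on their parity, so any $k-1$ of them are uniform. Every dataset omits some $a_h$. Its view of a short label is thus distributed as its view of a uniformly random short sequence. Consequently, a sample $(\xi,J\bmod2)$ lets us simulate an example of any dataset to within $3e^{-n}$ in total variation.

*The reduction.* Suppose a learner has token error below $1/2-1/n$ for infinitely many $n$. Its error at a random tail position is then below

$$
\frac{1/2-1/n}{1-1/n}\le\frac12-\frac1{2n}.
$$

Train it on simulated data, and guess that $J$ is even when it predicts $\texttt O$ at that position. This contradicts Lemma 2. ∎

In short, an interaction that no dataset sees can decide a part of the label that is plainly visible. The construction hides the interaction behind random tags, and we next study what happens without such randomness.

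### 2.4 Integration with Clean Labels

**Theorem 2.** *For clean labels, any type sets and any sentence distribution, there is a learner with sentence error at most $\varepsilon$ that uses $Q/\varepsilon$ examples and time $dQ/\varepsilon^2$, where*

$$
Q=\exp\!\big(K^{O(rN)}\log^2(BT)\log T\big).
$$

We may discard datasets until $N\le K$, so $Q$ is quasi-polynomial in $BT$ for every fixed $K$.

The algorithm keeps, for each dataset and for certain intervals, a short list of possible views. Together, the lists leave a bounded number of candidates for the full labeling of an interval. Only one candidate can be optimal for each choice of boundary tags. This lets each dataset learn to shorten its own list, although it never sees which candidate is correct.

**Intervals.** Pad the sentence with $r$ positions on each side, with tag $\texttt O$ and zero features. For an interval $I$ and a string $u$ on $I$, let $\Phi_I(X,u)$ be the sum of the feature terms whose windows lie in $I$. Call two strings on $I$ *rivals* if they agree on the first $r$ and last $r$ positions of $I$ (on all of $I$, if $|I|\le2r$). This equivalence relation has at most $\ell=m^{2r}$ classes.

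Let $y_I$ be the restriction of the true label, and let $u\ne y_I$ be a legal rival. Substituting $u$ for $y_I$ gives another label sequence, and changes only windows inside $I$. The margin condition gives

$$
\langle W,\Phi_I(X,y_I)-\Phi_I(X,u)\rangle\ge1. \tag{3}
$$

**Lists and candidates.** Halve the padded sentence recursively to obtain a binary tree of intervals of height $H=\lceil\log_2(T+2r)\rceil$. Put $\ell_I=1$ at the root and $\ell_I=\ell$ elsewhere. From the leaves upward, we learn functions $L_{i,I}(X)$ that return at most $\ell_I$ strings.

At a leaf, the list contains all $m$ tags, or only $\texttt O$ at a padding position. At a node $I$ with children $I'$ and $I''$, define

$$
G_i(X)=\{v'v'':v'\in L_{i,I'}(X),\ v''\in L_{i,I''}(X)\},
$$

$$
C(X)=\{u\text{ legal}:\mathcal T_i(u)\in G_i(X)\text{ for all }i\}.
$$

Views determine strings, so $|C(X)|\le M:=\ell^{2N}$, and we can list $C(X)$ by trying all tuples of views. The candidates fall into at most $\ell_I$ classes of rivals. At the root this holds because all candidates have the same padding.

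Call an example *good at $I$* if the lists of both children contain the true views for every dataset. In that case $y_I\in C(X)$.

**Lemma 3.** *Fix an internal node $I$, the list functions of its children, and a dataset $i$. There are a vector $U$, a feature map $\Psi(X,v)$, and a number $R=\exp(K^{O(rN)}\log^2(BT))$ with the following properties. Suppose $v^*=\mathcal T_i(y_I)$ lies in $G_i(X)$ and $V\subseteq G_i(X)\setminus\{v^*\}$ has size $\ell_I$. Put*

$$
f=\ell_I\Psi(X,v^*)-\sum_{v\in V}\Psi(X,v).
$$

*Then $\|U\|\,\|f\|\le R$, and $\langle U,f\rangle\ge1/2$ if the example is good at $I$. Inner products between values of $\Psi$ can be computed from the sentences and their candidate sets in time $d\cdot\mathrm{poly}(R)$, without knowing $W$.*

*Proof.* *A comparison polynomial.* Following Newman (1964), define

$$
P(\zeta)=\prod_{j=0}^{h}(1+2^{-j}\zeta)^{2c},
\qquad h=\lceil\log_2(2BT)\rceil,\quad c=\lceil\log_9(4\ell M)\rceil .
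$$

We have $P\ge0$ and $P(\zeta)+P(-\zeta)\ge1$ everywhere. For $\zeta\ge0$, each factor of $P(-\zeta)$ is at most the corresponding factor of $P(\zeta)$. For $1\le\zeta\le2BT$, some $j$ has $2^{-j}\zeta\in[1/2,1]$, and for that factor the ratio is at most $9^{-c}$. Hence

$$
P(-\zeta)\le\frac{P(\zeta)}{4\ell M}\qquad(1\le\zeta\le2BT). \tag{4}
$$

*A random tournament.* For candidates $u,u'$, put $\zeta_{uu'}=\langle W,\Phi_I(X,u)-\Phi_I(X,u')\rangle$, so $|\zeta_{uu'}|\le2BT$. Give each tournament $\tau$ on $C(X)$ the weight

$$
\omega_\tau=\prod_{u\text{ beats }u'\text{ in }\tau}P(\zeta_{uu'}).
$$

The total weight is

$$
Z=\prod_{\{u,u'\}}\big(P(\zeta_{uu'})+P(-\zeta_{uu'})\big)\ge1 .
$$

Draw $\tau$ with probability $\omega_\tau/Z$. Then $u$ beats $u'$ with probability $P(\zeta_{uu'})/(P(\zeta_{uu'})+P(-\zeta_{uu'}))$. A *winner* is a candidate that beats every other candidate in its class of rivals. Let $\pi(v)$ be the probability that $v$ is the $i$-th view of some winner. Each class has at most one winner, so $\sum_v\pi(v)\le\ell_I$.

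On a good example, (3), (4) and a union bound show that $y_I$ is a winner with probability at least $1-1/(4\ell)$. Since $v^*\notin V$,

$$
\ell_I\pi(v^*)-\sum_{v\in V}\pi(v)\ \ge\ (\ell_I+1)\pi(v^*)-\ell_I\ \ge\ \frac12 . \tag{5}
$$

*Linearization.* Each $\omega_\tau$ is a product of at most $D=c(h+1)M^2$ factors of the form

$$
\big\langle(1,W),\ \big(1,\,2^{-j}(\Phi_I(X,u)-\Phi_I(X,u'))\big)\big\rangle .
$$

Add factors $\langle(1,W),(1,0)\rangle=1$ until there are exactly $D$. Let $\psi_\tau(X)$ be the tensor product of the right-hand vectors, in a fixed order. With $U=(1,W)^{\otimes D}$, we have $\omega_\tau=\langle U,\psi_\tau(X)\rangle$.

Let $\Psi(X,v)$ be the sum of $\psi_\tau(X)$ over the tournaments in which $v$ is the $i$-th view of a winner. This definition does not involve $W$, and $\langle U,\Psi(X,v)\rangle=Z\pi(v)$. Now (5) and $Z\ge1$ give $\langle U,f\rangle\ge1/2$ on good examples. On every example,

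$$
\|U\|\,\|f\|\le R:=(1+B)^D\cdot2\ell\cdot2^{M^2}(1+2T)^D,
$$

which has the stated size. Finally, an inner product of two values of $\Psi$ is a sum of at most $4^{M^2}$ products, each of $D$ inner products in dimension $m^{r+1}d+1$. ∎

We can now prove the theorem. The error at each node must depend only linearly on the errors of its children, so that it stays controlled over $H$ levels.

*Proof of Theorem 2.* For each internal node $I$ and dataset $i$, run the following kernel perceptron on $S$ fresh examples, starting from $\theta=0$.

1. Given $X$, compute $G_i(X)$ and $C(X)$ from the lists already learned.
2. Let $V$ consist of the $\ell_I$ strings in $G_i(X)$ with the largest $\langle\theta,\Psi(X,v)\rangle$, or all of $G_i(X)$ if it has fewer.
3. If the observed view $v^*$ lies in $G_i(X)\setminus V$, add the vector $f$ of Lemma 3 to $\theta$.

Define $L_{i,I}$ by step 2, using the vector $\theta$ held at the start of a uniformly random round. The final tagger outputs a label sequence whose views lie in the root lists, or all $\texttt O$ if there is none.

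*One perceptron.* Suppose there are $\mu$ updates, and that $\lambda$ of the $S$ examples are not good. By the choice of $V$, each update has $\langle\theta,f\rangle\le0$, so it increases $\|\theta\|^2$ by at most $\|f\|^2$. For the final $\theta$, Lemma 3 gives

$$
\frac{\mu-\lambda}{2}-R\lambda\le\langle U,\theta\rangle\le R\sqrt\mu .
$$

Using $R\ge1$ and $2R\sqrt\mu\le\mu/2+2R^2$, we obtain

$$
\mu\le4R^2+6R\lambda. \tag{6}
$$

*The whole tree.* Let $\delta_I$ be the probability, over training and a fresh example, that some list at $I$ misses its true view. It is zero at leaves. At an internal node put $\delta=\delta_{I'}+\delta_{I''}$. An example fails to be good with probability at most $\delta$, so $\mathbb E\lambda\le S\delta$.

The example in each round is independent of the current $\theta$ and of the lower lists. Hence a fresh example has $v^*\in G_i(X)\setminus L_{i,I}(X)$ with probability $\mathbb E\mu/S$. A union bound and (6) give

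$$
\delta_I\le\delta+N\Big(\frac{4R^2}{S}+6R\delta\Big)
\le7NR\,(\delta_{I'}+\delta_{I''})+\frac{4NR^2}{S}.
$$

Unrolling the recursion yields $\delta_{\mathrm{root}}\le(14NR)^H\cdot4NR^2/S$. Choose the least $S$ that makes this at most $\varepsilon$. When every root list contains its true view, the output is $y$.

There are $O(NT)$ perceptrons, each trained on $S$ examples and storing at most $S$ updates. Computing all lists for one sentence takes time $dS\cdot\mathrm{poly}(R,N,T)$. This gives the stated sample and time bounds. ∎

### 2.5 Limits with Clean Labels

Theorem 2 depends badly on $K$, and it uses all datasets to predict each view. The next result shows that a superpolynomial dependence on $K$ and joint training are both necessary.

**Theorem 3.** *Assume LWE. Each of the following holds for distributions with clean labels and $d,T,B\le\mathrm{poly}(n)$.*

*(a) Let $K=4n+5$ types be divided into groups of sizes $q_1$ and $q_2$, with no dataset containing types from both groups. Even for $T=2$, every polynomial-time learner has sentence error at least $1-1/n$.*

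*(b) Let there be two types, $a$ and $b$. Every polynomial-time learner that sees only annotations of type $a$ mispredicts the view $\{a\}(y)$ with probability at least $1/2-1/n$.*

*Proof.* (a) Name the types $a_0,\dots,a_{q_1-1}$ and $b_0,\dots,b_{q_2-1}$. For each integer $0\le j\le J_{\max}$, give the sequence

$$
y^{(j)}=\big(\texttt{S-}a_{j\bmod q_1},\ \texttt{S-}b_{j\bmod q_2}\big)
$$

the score $-2(z-j)^2$. These sequences are distinct by the Chinese remainder theorem, because $J_{\max}<q_1q_2$. Give every other sequence the score $-2$.

The sequence $y^{(J)}$ scores at least $-1/8$, and all others score at most $-9/8$. It is therefore a clean label. Each dataset's view is a function of $J\bmod q_1$ alone or of $J\bmod q_2$ alone. By Lemma 2, a learner predicts the first tag with probability at most $1/q_1+n^{-\omega(1)}\le1/n$.

(b) Use one token for each even $j\in[0,J_{\max}]$. Permit a single entity of type $a$ spanning the sentence, with score $n$. Also permit every string of $\texttt O$ and $\texttt{S-}b$ tags, where $\texttt{S-}b$ at token $j$ scores $w_j$.

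By (2), the long entity wins when $J$ is odd. When $J$ is even, the string with one $\texttt{S-}b$ at token $J$ wins. In both cases the margin is at least 1. The view of type $a$ is thus equivalent to $J\bmod2$, and Lemma 2 applies. ∎

The reductions have exponentially small simulation error. If LWE requires time $2^{n^{\Omega(1)}}$, they therefore give lower bounds of the same form. For two datasets, the dependence on $K$ is then $\exp(K^{\Theta(1)})$, by Theorems 2 and 3(a).

### 2.6 Connection to Existing Methods

**Marginal likelihood training.** For sampled labels, the excess marginal loss is the sum of the expected divergences between the true and fitted laws of the views. This loss is polynomially bounded and Lipschitz in $W$, so its global empirical minimizer has small excess with polynomially many examples. The laws of the views determine the law of each single tag. The global minimizer therefore attains near-optimal token error for any type sets, and the obstacle in Theorem 1(b) is purely computational.

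On those instances, no polynomial-time method finds a CRF with expected excess marginal loss at most $0.1$. If it did, Pinsker's inequality would put its view of type $a_1$ within $0.23$ of the truth in expected total variation. Sampling from it would then predict $J\bmod2$ with probability above $3/4$.

**Label propagation.** The propagation baseline of Zhi et al. first trains a model on each dataset separately. Theorem 3(b) shows that this first step can be LWE-hard. Once a dataset for $b$ is added, Theorem 2 learns the same instances in quasi-polynomial time.

**Corpus design.** For first-order CRFs, three datasets that each omit a different third of the types are 2-covering. The proof of Lemma 1 also shows that two types need not share a dataset if their entities are never adjacent. When entities of different types never touch, single-type datasets already admit the convex method.

## 3 Related Work

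Our results draw on work on incomplete supervision and on the complexity of learning linear models.

### 3.1 Learning from Incomplete Supervision

Greenberg et al. (2018), Jie et al. (2019) and Huang et al. (2019) develop practical methods for partially annotated NER. Zhi et al. (2020) relate partial and full errors, and Ning et al. (2019) compare the information in partial and complete annotations. These works do not give running-time guarantees for reaching small error.

The principle behind Theorem 1(a), estimating sufficient statistics and then solving a convex problem, is that of Raghunathan et al. (2016). Our additions are the decomposition for partially-typed sequences and the proof that no efficient method succeeds when its covering condition fails.

Fotakis et al. (2021) simulate statistical queries from coarse labels that determine the distribution of the fine label, at a cost polynomial in the number of labels. Here there are exponentially many label sequences, and the laws of the views do not determine their joint law. Diakonikolas et al. (2025) prove statistical query lower bounds for multiclass linear classifiers under label noise. Theorem 3(a) involves no label noise.

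### 3.2 Algorithms and Hardness for Linear Models

Newman's rational approximations were applied to combinations of threshold functions by Beigel et al. (1995) and to learning with a margin by Klivans and Servedio (2008). Beygelzimer et al. (2019) use such approximations with a kernel perceptron for bandit multiclass learning. Applied directly, these techniques have a cost exponential in the number of competing labels, which for us is itself exponential in $T$. Theorem 2 avoids this by using the datasets together to keep the number of competitors bounded. Perceptron training of pruning rules with full labels goes back to Daumé and Marcu (2005). Inequality (6) is a standard noisy perceptron bound (Freund and Schapire, 1999).

Klivans and Sherstov (2009) derive hardness for intersections of halfspaces from lattice cryptography, and Theorem 3(b) is a sequence version of their idea. Distributions concentrated near parallel hyperplanes, like (1), appear in Bruna et al. (2021) and Tiegel (2024). The additional requirement in Theorems 1(b) and 3(a) is that all views remain useless to the learner, although they share one sentence distribution and jointly determine an easily learned label.

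## 4 Conclusion

For labels sampled from a CRF, we characterized under LWE the collections of partially-typed datasets that can be integrated in polynomial time. In the first-order case, every pair of types must be annotated together somewhere. For clean labels and a fixed type set, annotating each type somewhere suffices for quasi-polynomial time.

Our upper bounds concern linear models over fixed token representations. Theorem 2 is a complexity guarantee and is far from practical as stated. We leave open whether its time and sample size can be made polynomial for fixed $K$, and whether its doubly exponential dependence on $N$ is necessary.
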